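# Regulating Algorithms That Cannot Be Audited

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regulator can often see the rule a firm uses to screen applicants, but not the predictions behind it. If she may forbid any rules she likes, which should she forbid? We answer this question in the screening model of Rambachan, Kleinberg, Ludwig and Mullainathan (2020). Our regulator knows neither the firm's predictions nor its prejudice, uses no transfers, and minimizes the worst-case loss of welfare. For every population, the solution lies in an explicit one-parameter family of *exponential quotas*. These let a firm fall short on disadvantaged admissions only if it also turns away advantaged applicants, in numbers that grow exponentially with the shortfall. Every regulation is contained in an exponential quota whose guarantee is at least as good. It follows that prohibiting disparate treatment is never optimal unless it already achieves the first best. When proxies for group membership are weak, that prohibition is worse than the optimum by an unbounded factor, as is every combination of feature bans and headcount rules.

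## 1 Introduction

A firm's screening rule favors applicants from one neighborhood, and few members of a disadvantaged group live there. The firm may have found that neighborhood predicts productivity. It may instead be using neighborhood as a proxy. The rule alone does not say which.

Rambachan, Kleinberg, Ludwig and Mullainathan (2020), henceforth RKLM, study this problem for a social planner whose only instrument is a list of permitted characteristics. An *algorithmic audit*, which reveals the firm's predictions, lets her eliminate discrimination. Without one, she must trade accuracy against the misuse of proxies. RKLM leave richer instruments for future work. Their analysis therefore does not tell us how much of the loss comes from the missing audit and how much from the narrow instrument.

We let the planner permit any set of decision rules and ask a direct question: *which rules can remain legal if the welfare loss is never to exceed \(R\)?* This is a delegation problem whose state has one coordinate for each profile of characteristics, or \(2^J\) coordinates with \(J\) binary characteristics. It nevertheless has an exact solution.

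To describe it, suppose the firm fills all its seats, and take any set of profiles whose members could all have been admitted. Suppose the set contains \(r>R\) more disadvantaged applicants than the firm admitted in total. Then the firm must have rejected at least

\[
Re^{r/R-1}-r
\]

*advantaged* applicants from that set. Every regulation with worst-case loss \(R\) enforces these inequalities, along with their counterparts for larger sets. Conversely, whenever a loss of \(R\) is achievable, enforcing them and nothing else achieves it.

Two consequences follow. First, whenever some loss is unavoidable, every optimal regulation permits some explicit disparate treatment. A prejudiced firm that is denied group membership uses proxies, and this displaces many applicants for each seat moved between groups. Second, we can calculate what an audit is worth. If proxies can move \(D\) seats between groups, conventional regulations lose an amount of order \(D\). The optimum loses at most \(D/(1+\log(1/\delta))\), where \(\delta\) measures the strength of the proxies.

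Our approach builds on work on delegated hiring (Frankel, 2014, 2021) and on mechanism design under minimax regret (Bergemann and Schlag, 2008; Guo and Shmaya, 2023; He et al., 2026). Section 4.4 describes what we borrow and what is new. All proofs are in the Appendix.

## 2 The Screening Decision and the Regulation Problem

### 2.1 The population and the decision rules

A unit mass of applicants is divided into an advantaged group \(G=0\) and a disadvantaged group \(G=1\). Each applicant has a profile of characteristics \(w\) in a finite set \(\mathcal W\), such as \(\{0,1\}^J\). The planner knows the masses \(P(g,w)>0\). For \(S\subseteq\mathcal W\), write \(P_g(S)=\sum_{w\in S}P(g,w)\) and \(P(S)=P_0(S)+P_1(S)\). Let \(a(w)=P(0,w)/P(w)\) be the advantaged share of profile \(w\).

A decision rule \(t(g,w)\in[0,1]\) gives admission probabilities. We identify it with the admitted masses

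\[
x_w=t(0,w)P(0,w),\qquad y_w=t(1,w)P(1,w),
\]

and write \(x(S)=\sum_{w\in S}x_w\) and \(|x|=x(\mathcal W)\). The rule is *feasible* if \(|x|+|y|\le C\), where \(C\in(0,1)\) is the capacity. It is *group-blind* if \(t(0,w)=t(1,w)\) for all \(w\).

### 2.2 The firm and social welfare

The firm privately knows the expected outcome \(\theta_w\in[0,1]\) at each profile. As in RKLM, this is the same for both groups. The firm also privately knows its taste \(\lambda\in(0,1]\), and it maximizes

\[
\theta\cdot x+\lambda\,\theta\cdot y .
\]

It is non-discriminatory if \(\lambda=1\). Social welfare is \(\theta\cdot(x+y)\). The *loss* \(\ell(t,\theta)\) is the largest feasible welfare at \(\theta\) minus the welfare of \(t\).

### 2.3 Regulations

**Definition 1.** A *regulation* is a nonempty closed set \(\mathcal M\) of feasible rules. Let \(L(\mathcal M,\lambda)\) be the supremum of \(\ell(t,\theta)\) over all \(\theta\in[0,1]^{\mathcal W}\) and all rules \(t\) that are optimal in \(\mathcal M\) for the firm \((\theta,\lambda)\). The *worst-case loss* and the *burden* of \(\mathcal M\) are

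\[
L(\mathcal M)=\sup_{0<\lambda\le1}L(\mathcal M,\lambda),
\qquad
B(\mathcal M)=L(\mathcal M,1)=\sup_\theta\min_{t\in\mathcal M}\ell(t,\theta).
\]

A regulation is *harmless* if \(B(\mathcal M)=0\).

The burden is the most that a regulation can cost a non-discriminatory firm. The planner's problem has value

\[
R^\circ=\inf_{\mathcal M}L(\mathcal M).
\]

A planner who audited \(\theta\) could mandate the first-best rule, so \(R^\circ\) is the worst-case value of an audit.

Payoffs are linear, so a mechanism with messages and lotteries is equivalent to a set of expected rules. Definition 1 therefore covers all mechanisms without transfers. Tie-breaking plays no role: our lower bounds use only one best response of each firm, and our upper bounds hold for all of them.

**Remark 1.** Besides using a worst-case criterion, we depart from RKLM in two ways. We drop their disadvantage condition (Assumption 3). It makes \(\theta\) rank profiles exactly as \(a\) does, so an unrestricted planner would already know the right ranking. We also give the groups equal welfare weights, as their alignment condition (Assumption 2) requires if it is to hold at every \(\theta\). A weight of \(1+\varepsilon\) on the disadvantaged group would change each loss by at most \(\varepsilon P_1(\mathcal W)\).

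**Example 1 (Hiring).** We measure masses per thousand applicants. There are 500 jobs and one characteristic, neighborhood. North has 350 advantaged and 150 disadvantaged applicants. South has 450 and 50. Let \(\theta=(1,s)\) and let \(\lambda\) be small.

An unregulated firm replaces North's 150 disadvantaged applicants with advantaged Southerners, for a loss of up to 150. The tightest harmless cap on advantaged hires is 450, and it lowers the loss to 100. If group membership is banned, the firm hires only from South once \(s>7/9\), for a loss of up to 111.

## 3 The Social Planner's Optimal Regulation

### 3.1 Exponential quotas

For \(S\subseteq\mathcal W\), let \(c_S=(C-P(S))_+\) and define

\[
u_S=P_0(S)-x(S),\qquad r_S=|x|-P_0(S)-c_S. \tag{1}
\]

Here \(u_S\) is the mass of advantaged applicants in \(S\) who are rejected. We call \(r_S\) the *shortfall* relative to \(S\). When \(P(S)\le C\) and all seats are filled, it equals \(P_1(S)-|y|\).

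**Definition 2.** For \(R>0\), the *exponential quota* \(\mathcal E_R\) is the set of feasible rules with \(u_S\ge H_R(r_S)\) for every \(S\subseteq\mathcal W\), where

\[
H_R(r)=\begin{cases}0,& r\le R,\\ Re^{r/R-1}-r,& r>R.\end{cases}
\]

The exponential quota bans no characteristic and does not depend on \(\lambda\). Its inequalities involve only the treatment of the advantaged group.

### 3.2 Characterizing the optimal regulation

We first show that every regulation implicitly imposes an exponential quota.

**Proposition 1.** *If \(L(\mathcal M)\le R\), then \(\mathcal M\subseteq\mathcal E_R\).*

To see why, consider a firm that values profiles in \(S\) at 1 and all others at \(s<1\). Each misplaced seat costs society \(1-s\), so this firm can be allowed to misplace at most \(R/(1-s)\) seats. That limits how fast its payoff can rise with \(s\). Integrating over \(s\) limits how attractive any legal rule can be.

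This argument considers only predictions with two values, one set at a time. Our main result is that the resulting inequalities control all predictions at once.

**Proposition 2.** *For every population, capacity, \(R>0\) and \(\lambda\in(0,1]\),*

\[
L(\mathcal E_R,\lambda)\le\max\{(1-\lambda)R,\ B(\mathcal E_R)\}.
\]

Enlarging a regulation cannot increase its burden, so the two propositions solve the planner's problem.

**Corollary 1.** *If \(L(\mathcal M)\le R\), then \(\mathcal E_R\) leaves every firm at least as well off as \(\mathcal M\) does, has no greater burden, and satisfies \(L(\mathcal E_R)\le R\). Hence*

\[
R^\circ=\inf\{R>0: B(\mathcal E_R)\le R\}.
\]

*If \(R^\circ>0\), then \(\mathcal E_{R^\circ}\) is optimal and contains every other optimal regulation.*

The planner needs to choose only one number. This remains true if she also cares separately about the burden on non-discriminatory firms.

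### 3.3 Disparate treatment

Say that \(\mathcal M\) *prohibits adverse treatment* if all its rules satisfy \(t(1,w)\ge t(0,w)\) for all \(w\). This includes every ban on using group membership, with or without an exception for affirmative action.

**Proposition 3.** *Suppose that \(\mathcal M\) prohibits adverse treatment and \(L(\mathcal M)>0\). Then some exponential quota contains \(\mathcal M\) and has strictly smaller worst-case loss.*

In RKLM, a planner who knows the firm's model optimally bans group membership. Proposition 3 shows that this conclusion reverses when the ranking is private and the planner's choice of legal rules is unrestricted.

**Example 1 (continued).** Under a ban, the prejudiced firm misplaces all 500 jobs in order to move 100 of them between groups. Section 4 shows that the best harmless regulation is \(\mathcal E_R\) with \(R\approx25.95\). For a firm that fills every job, it imposes the following schedule.

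| Disadvantaged applicants hired | 124 or more | 100 | 75 | 50 |
|---|---|---|---|---|
| Advantaged Northerners who must be rejected | 0 | 16 | 97 | 350 |

A firm that really prefers South loses nothing by rejecting Northerners. A prejudiced firm that prefers North finds it costly, and stops early in the schedule unless the neighborhoods are nearly equal in value. The worst-case loss falls from 111 to 26.

## 4 The Value of an Audit

### 4.1 Computing the loss

Let \(N^+(m)\) and \(N^-(m)\) be the largest and smallest masses of advantaged applicants admitted by a group-blind rule that admits total mass \(m\). Define

\[
D(m)=N^+(m)-N^-(m),\qquad D=D(C),\qquad \delta=1-\frac{\min_w a(w)}{\max_w a(w)}.
\]

Thus \(D\) is the number of seats that proxies can move between groups. We assume \(D>0\), which means that \(G\) is not independent of the characteristics. The index \(\delta\) is small when the advantaged share varies little across profiles.

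With \(\bar m=\min\{C,1-C\}\), let

\[
\Gamma(\eta)=\max_{0\le m\le\bar m}\big\{(1-\eta)N^+(m)-N^-(m)\big\},
\qquad
R^*=\sup_{0<\eta<1}\frac{\Gamma(\eta)}{\log(1/\eta)}. \tag{2}
\]

The lower bounds in this section use an assumption that avoids rounding. None of the results in Section 3 needs it.

**Assumption 1.** All profiles have equal mass \(P(w)\), and \(C\) is a multiple of that mass. The shares \(a(w)\) are unrestricted.

**Proposition 4.**

*(a) In every population, \(\mathcal E_{R^*}\) contains all feasible group-blind rules and is harmless. Moreover,*

\[
L(\mathcal E_{R^*},\lambda)\le(1-\lambda)R^*
\qquad\text{and}\qquad
R^*\le\frac{D}{1+\log(1/\delta)}.
\]

*(b) Under Assumption 1, the smallest worst-case loss of a harmless regulation is exactly \(R^*\), and*

\[
\max\left\{\frac1{3.2},\ \frac{\log(1/\delta)}{1+\log(1/\delta)}\right\}R^*\ \le\ R^\circ\ \le\ R^*.
\]

Formula (2) uses only the demographics of the applicant pool and the capacity. In Example 1 it reduces to \(R^*(1+\log(450/R^*))=100\). Part (b) confirms that audits have value that no restriction on decision rules can replace.

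The logarithmic rate is sharp. Since \(\Gamma(\eta)\ge D-\eta\), we may take \(\eta=D/\log(1/D)\) in (2). Under Assumption 1, this gives

\[
R^\circ\sim R^*\sim \frac{D}{\log(1/\delta)}
\]

whenever \(\delta\to0\) with \(D\) of order \(\delta\).

**Remark 2.** The planner need not know the capacity. She can replace \(C\) in (1) by the mass actually admitted. The resulting regulation is a subset of \(\mathcal E_R\) that contains all its full-capacity rules. Any rule in \(\mathcal E_R\) extends to such a rule by adding disadvantaged applicants first, because all shortfalls are nonpositive once that group is fully admitted. Best responses in the subset are therefore best responses in \(\mathcal E_R\). Taking \(R\) equal to the value of \(R^*\) at \(C=1/2\) gives a harmless regulation with loss at most \((1-\lambda)R\) at every capacity.

### 4.2 Feature bans and headcount rules

Call a regulation *conventional* if it consists of all feasible rules that obey a model regulation in the sense of RKLM, together with an arbitrary restriction on the headcounts \((|x|,|y|)\). A model regulation bans some set of characteristics, possibly including \(G\). Headcount restrictions include quotas and bounds on the ratio of selection rates.

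We measure the explicit discrimination that a regulation permits by

\[
\gamma(\mathcal M)=\max_{t\in\mathcal M}\sum_w\big(x_w-a(w)(x_w+y_w)\big)_+ .
\]

This is zero exactly when \(\mathcal M\) prohibits adverse treatment.

**Proposition 5.** *Under Assumption 1, every regulation satisfies*

\[
2L(\mathcal M)+\gamma(\mathcal M)\ge D/4.
\]

*If \(\mathcal M\) prohibits adverse treatment or is conventional, then \(L(\mathcal M)\ge D/8\).*

As \(\delta\to0\), these regulations are worse than the optimum by an unbounded factor. Any regulation whose loss is small relative to \(D\) must permit explicit discrimination of order \(D\).

### 4.3 Known prejudice

The criterion \(L(\mathcal M)\) allows for extreme prejudice. A planner who knew \(\lambda\) could, however, do little better.

**Proposition 6.** *Under Assumption 1, every harmless regulation satisfies \(L(\mathcal M,\lambda)\ge(1-\lambda)R_*\) for each \(\lambda\in(0,1)\), where*

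\[
R_*=\sup_{\substack{0\le m\le\bar m\\0<\eta<1}}\frac{D(m)-\eta m}{\log(1/\eta)}
\ \ge\ \frac{\log(1/\delta)}{\log(1/\delta)+\log(1/P_0(\mathcal W))}\,R^*.
\]

In Example 1, \(R_*\approx25.04\). The single regulation \(\mathcal E_{R^*}\) is thus within 4 percent of the best harmless regulation at every level of prejudice.

### 4.4 Connections to previous work

Frankel (2014) gives conditions under which budgets and rankings are max-min optimal when an agent's preferences are unknown. Frankel (2021) studies restrictions on acceptance rates for a biased hiring manager with soft information. Martellini and Menzio (2024) derive an optimal dynamic regulation, without transfers, for a discriminating firm that privately observes match quality. In our problem, the private information is the function from public characteristics to outcomes. That function is common to both groups, which is what makes proxies the central difficulty.

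The way a regret bound integrates to a logarithm in Proposition 1 follows the logic of pricing without priors (Bergemann and Schlag, 2008). Guo and Shmaya (2023, Theorem 4.1) find a most permissive regret-minimizing mechanism for project choice, and Corollary 1 has the same form. He et al. (2026) solve minimax-regret delegation with a one-dimensional state and quadratic losses. In many dimensions, Kleiner (2022) gives optimality conditions under a prior, and Alonso, Gan and Hu (2026) show that convex delegation sets suffice under rich uncertainty about preferences. We know of no earlier exact solution to a minimax-regret regulation problem for screening rules. The step that makes it possible is Proposition 2, whose proof uses the greedy construction of Edmonds (1970).

Required rejections act as money burning (Ambrus and Egorov, 2017). That blinding a decision-maker with group preferences can cause wasteful selection is known from Chan and Eyster (2003), and Liang et al. (2021) analyze the regulation of inputs more generally. Our comparison is with all mechanisms without transfers. Blattner, Nelson and Spiess (2021) study the complementary question of designing partial audits.

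## 5 Conclusion

When a planner sees decision rules but cannot audit predictions, exponential quotas are the most permissive regulations that achieve any attainable welfare guarantee. They can substantially outperform feature bans and headcount rules, though they do not replace an audit.

These conclusions concern misallocation. A planner who regards disparate treatment as a wrong in itself may prohibit it anyway, and Propositions 3 and 5 then measure the cost of doing so. We have not solved the problem with substantially unequal welfare weights. For a known value of \(\lambda\), we have bounded the optimum without determining it exactly.

## Appendix: Proofs of Main Results

We use three elementary facts.

First, maximizing over \(\kappa\) shows that \(H_R(r)=\max_{\kappa\ge1}\{(\kappa-1)r-R\kappa\log\kappa\}\). Put \(\eta=1/\kappa\) and note that \(r_S+u_S=x(S^c)-c_S\). A feasible rule therefore lies in \(\mathcal E_R\) if and only if

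\[
(1-\eta)r_S-\eta u_S=(1-\eta)\big(x(S^c)-c_S\big)-u_S\le R\log(1/\eta) \tag{3}
\]

for all \(S\) and all \(\eta\in(0,1]\).

Second, a rule stays in \(\mathcal E_R\) when \(x\) is lowered or when \(y\) is changed feasibly.

Third, if \(P(S)=C\), the loss at \(\theta=\mathbf 1_S\) is the mass rejected from \(S\). Hence

\[
\text{every }\mathcal M\text{ contains a rule that rejects at most }B(\mathcal M)\text{ from }S. \tag{4}
\]

### Proof of Proposition 1

Fix \(S\) and \(\lambda\). For \(s\in[0,1)\), let \(\theta^s\) equal 1 on \(S\) and \(s\) elsewhere. First-best welfare is \(C-(1-s)c_S\). A rule that admits mass \(o\) from outside \(S\) has welfare at most \(C-(1-s)o\). The choice of the firm \((\theta^s,\lambda)\) therefore satisfies

\[
o\le c_S+\frac R{1-s}. \tag{5}
\]

Let \(V(s)\) be this firm's maximal payoff in \(\mathcal M\). It is a maximum of affine functions of \(s\) with bounded slopes, so it is convex and Lipschitz. Wherever it is differentiable,

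\[
V'(s)=x(S^c)+\lambda y(S^c)\le o \tag{6}
\]

at the chosen rule. Also \(V(0)\le P_0(S)+\lambda\). Integrating, we find that every rule in \(\mathcal M\) satisfies

\[
x(S)+s\,x(S^c)\le V(s)\le P_0(S)+\lambda+s\,c_S+R\log\frac1{1-s}.
\]

Letting \(\lambda\to0\) and setting \(\eta=1-s\) gives (3). □

### Proof of Proposition 2

Fix \((\theta,\lambda)\) and a best response \(t=(x,y)\) in \(\mathcal E_R\). Write \(H=H_R\).

**Step 1: Decomposing the loss.** Label the profiles so that \(\theta_1\ge\dots\ge\theta_n\), and set \(\theta_{n+1}=0\). Let \(T_j=\{1,\dots,j\}\) and \(\Delta_j=\theta_j-\theta_{j+1}\). Abbreviate \(u_{T_j}\) and \(r_{T_j}\) to \(u_j\) and \(r_j\), with \(u_0=0\).

The vector \(y\) maximizes \(\theta\cdot y\) using the \(C-|x|\) remaining seats. Without changing the payoff or the loss, we may assume that

\[
y(T_j)=\min\{P_1(T_j),\,C-|x|\}\quad\text{for all }j.
\]

Let \(k\) be the first index with \(y_k<P(1,k)\), or \(n+1\) if there is none. Let \(h\) be the last index with \(x_h>0\), or 0 if there is none. Summation by parts gives

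\[
\ell(t,\theta)=\sum_{j=1}^n\Delta_jz_j,\qquad z_j=\min\{C,P(T_j)\}-x(T_j)-y(T_j)\ge0. \tag{7}
\]

Substituting for \(y(T_j)\), we obtain

\[
z_j\le u_j\quad(j<k),\qquad z_j=x(T_j^c)-c_{T_j}=u_j+r_j\quad(j\ge k). \tag{8}
\]

In particular, \(z_j=0\) for \(j\ge\max\{h,k\}\).

**Step 2: A legal deviation when \(k\le h\).** Let \(\Phi:[0,\infty)\to[R,\infty)\) be the inverse of \(H\) on \([R,\infty)\), and put

\[
\Psi(u)=u+\Phi(u)-R.
\]

Since \(H\) is convex and strictly increasing there, \(\Psi\) is concave and increasing, with \(\Psi(0)=0\) and \(\Psi(u)\ge u\). The quota says that \(r_S\le\Phi(u_S)\). The exponential form of \(H\) gives

\[
\Psi(H(r))=H(r)+r-R=RH'(r)\qquad(r\ge R). \tag{9}
\]

Define \(v_j=\Psi(u_j)-\Psi(u_{j-1})\) for \(j<h\), and \(v_j=0\) for \(j\ge h\). For \(j\in S\), concavity gives

\[
v_j\le\Psi(u_{S\cap T_j})-\Psi(u_{S\cap T_{j-1}}),
\]

because the argument on the right increases by \(u_j-u_{j-1}\) from a starting point no higher than \(u_{j-1}\). Summing over \(j\in S\),

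\[
v(S)\le\Psi(u_S)\quad\text{for every }S. \tag{10}
\]

Fix \(R'>R\) and consider

\[
x^\varepsilon=x+\varepsilon v-\varepsilon(|v|+R')\mathbf 1_h,\qquad y^\varepsilon=y+\varepsilon R'\mathbf 1_k .
\]

This rule is feasible for small \(\varepsilon>0\). Indeed, total admissions are unchanged, \(x_h>0\), \(y_k<P(1,k)\), and \(v_j>0\) only if \(x_j<P(0,j)\). Each \(r_S\) falls by \(\varepsilon R'\). By (10), each \(u_S\) falls by at most \(\varepsilon\Psi(u_S)\). We check the finitely many quota inequalities for small \(\varepsilon\).

- If \(u_S>H(r_S)\), the inequality persists by continuity.
- If \(u_S=H(r_S)=0\), its right side remains zero.
- If \(u_S=H(r_S)>0\), then by (9) its left side falls by at most \(\varepsilon RH'(r_S)\). Its right side falls by \(\varepsilon R'H'(r_S)+o(\varepsilon)\), which is larger because \(H'(r_S)>0\).

The deviation is therefore legal.

**Step 3: The loss when \(k\le h\).** The deviation cannot raise the firm's payoff. Since \(\theta\cdot v-|v|\theta_h=\sum_{j<h}\Delta_j\Psi(u_j)\), letting \(R'\downarrow R\) yields

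\[
\sum_{j<h}\Delta_j\Psi(u_j)\le R(\theta_h-\lambda\theta_k).
\]

By (8), \(z_j\le\Psi(u_j)\) for \(j<k\), and \(z_j\le u_j+\Phi(u_j)=\Psi(u_j)+R\) for \(k\le j<h\). The remaining \(z_j\) vanish. Therefore

\[
\ell(t,\theta)\le R(\theta_h-\lambda\theta_k)+R(\theta_k-\theta_h)=(1-\lambda)\theta_kR\le(1-\lambda)R.
\]

**Step 4: The loss when \(k>h\).** If \(k=1\), all \(z_j\) vanish. Otherwise let \(T=T_{k-1}\). The vector \(x\) is supported on \(T\), and \(y\) admits every disadvantaged applicant in \(T\). Let \(\theta'\) equal \(\theta\) on \(T\) and zero elsewhere. Applying (7) to both vectors gives

\[
\ell(t,\theta')=\ell(t,\theta)+\theta_kz_{k-1}. \tag{11}
\]

Choose \(t'=(x',y')\in\mathcal E_R\) with \(\ell(t',\theta')\le B(\mathcal E_R)\). Deleting admissions outside \(T\), we may assume that \(t'\) is supported on \(T\). With the convention \(y_{n+1}=0\), let

\[
b=\min\{y_k,\ C-|x'|-|y'|\}.
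\]

We have \(y_k\le C-x(T)-y(T)\) and \(|x'|+|y'|\le\min\{C,P(T)\}\). Hence \(y_k-b\le z_{k-1}\).

Adding mass \(b\) of disadvantaged applicants from profile \(k\) to \(t'\) gives a legal rule. The firm weakly prefers \(t\) to it, so

\[
\theta'\cdot(x'-x)+\lambda\,\theta'\cdot(y'-y)\le\lambda\theta_k(y_k-b)\le\theta_kz_{k-1}.
\]

Since \(\theta'\cdot(y'-y)\le0\), we may replace \(\lambda\) by 1 on the left. This gives \(\ell(t,\theta')-\ell(t',\theta')\le\theta_kz_{k-1}\). By (11),

\[
\ell(t,\theta)\le\ell(t',\theta')\le B(\mathcal E_R).\qquad\square
\]

### Proof of Corollary 1

If \(L(\mathcal M)\le R\), then \(\mathcal M\subseteq\mathcal E_R\), and so \(B(\mathcal E_R)\le B(\mathcal M)\le R\). By Proposition 2, \(B(\mathcal E_R)\le R\) implies \(L(\mathcal E_R)\le R\). This proves the first claim and the formula for \(R^\circ\).

Suppose \(R^\circ>0\) and fix \(\theta\). For each \(R>R^\circ\), some rule in \(\mathcal E_R\) has loss at most \(R\) at \(\theta\). A limit point of these rules as \(R\downarrow R^\circ\) lies in \(\mathcal E_{R^\circ}\) by (3), and has loss at most \(R^\circ\). Thus \(B(\mathcal E_{R^\circ})\le R^\circ\). Proposition 2 gives optimality, and Proposition 1 gives the containment. □

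### Proof of Proposition 3

Let \(R=L(\mathcal M)\), so that \(0<R\le C<1\), and let \(\bar a=\max_wa(w)<1\). Every rule in \(\mathcal M\) has \(x_w\le\bar a(x_w+y_w)\), so (6) can be replaced by \(V'(s)\le(\bar a+\lambda)o\). Repeating the proof of Proposition 1, and using \(\bar a\,c_S\le c_S\), gives \(\mathcal M\subseteq\mathcal E_{\bar aR}\).

Choose \(\alpha\in(0,1)\) so small that \(R'=(1-\alpha)\bar aR+\alpha<R\). Then \(\mathcal M\subseteq\mathcal E_{R'}\). The quota \(\mathcal E_1\) contains all feasible rules, since \(r_S\le1\).

For any \(\theta\), mix a welfare-maximizing rule in \(\mathcal M\) with a first-best rule, placing weight \(\alpha\) on the latter. Because (3) is affine in the rule and the parameter jointly, the mixture lies in \(\mathcal E_{R'}\). Its loss is at most \((1-\alpha)R\). Proposition 2 now gives

\[
L(\mathcal E_{R'})\le\max\{R',(1-\alpha)R\}<R.\qquad\square
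\]

### Proof of Proposition 4

**Step 1: Group-blind rules are legal.** Every feasible group-blind rule lies below one that fills capacity, so it suffices to consider the latter. Fix \(S\). Let \(m_1\le C\) be the mass admitted outside \(S\), let \(m_2\le1-C\) be the mass rejected inside \(S\), and put \(m=\min\{m_1,m_2\}\le\bar m\).

Since \(m_1-m_2=C-P(S)\), we have \(c_S=m_1-m\). The slope of \(N^+\) is at most 1, and \(N^-\) is increasing. Hence

\[
x(S^c)-c_S\le N^+(m_1)-(m_1-m)\le N^+(m),\qquad u_S\ge N^-(m_2)\ge N^-(m).
\]

The left side of (3) is therefore at most \(\Gamma(\eta)\le R^*\log(1/\eta)\). Some first-best rule is always group-blind, so \(\mathcal E_{R^*}\) is harmless. Proposition 2 then bounds its loss by \((1-\lambda)R^*\).

**Step 2: Bounding \(R^*\).** The function \(D(m)\) is concave and symmetric about \(1/2\), so \(D(m)\le D(\bar m)=D\) for \(m\le\bar m\). Also \(D(m)\le\delta N^+(m)\). It follows that

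\[
\Gamma(\eta)\le D\,(1-\eta/\delta)_+. \tag{12}
\]

For \(\eta<\delta\),

\[
(1-\eta/\delta)\big(1+\log(1/\delta)\big)\le\log(\delta/\eta)+\log(1/\delta)=\log(1/\eta).
\]

This completes part (a).

**Step 3: A lower bound for every regulation.** Under Assumption 1, the functions \(N^\pm\) are linear between multiples of the profile mass. The maximum defining \(\Gamma(\eta)\) is therefore attained at such a multiple \(m\).

Order the profiles by \(a\), and let \(S\) consist of the lowest profiles with total mass \(C\). Form \(S'\) from \(S\) by replacing its lowest mass \(m\) with the highest mass \(m\) in the population. The added profiles lie outside \(S\) because \(m\le1-C\). Applying (4) to \(S'\), we find a rule in \(\mathcal M\) with

\[
(1-\eta)x(S^c)-u_S\ge(1-\eta)N^+(m)-N^-(m)-B(\mathcal M).
\]

Apply Proposition 1 with \(R\downarrow L(\mathcal M)\). Since \(c_S=0\), inequality (3) gives

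\[
\Gamma(\eta)\le L(\mathcal M)\log(1/\eta)+B(\mathcal M). \tag{13}
\]

For a harmless regulation, this says that \(L(\mathcal M)\ge R^*\).

**Step 4: Comparing \(R^\circ\) and \(R^*\).** Part (a) gives \(R^\circ\le R^*\). Since \(B\le L\), inequality (13) gives \(\Gamma(\eta)\le R^\circ(1+\log(1/\eta))\). By (12), only \(\eta<\delta\) matters in (2), which proves the bound involving \(\delta\).

For \(\eta\le1/e\), the ratio in (2) is at most \(2R^\circ\). For \(\eta>1/e\), note that \(\Gamma(\eta)/(1-\eta)\) is nonincreasing, so

\[
\frac{\Gamma(\eta)}{\log(1/\eta)}\le\frac{\Gamma(\eta)}{1-\eta}\le\frac{\Gamma(1/e)}{1-1/e}\le\frac{2R^\circ}{1-1/e}\le3.2R^\circ.\qquad\square
\]

### Proof of Proposition 5

Write \(R=L(\mathcal M)\), which is positive by Proposition 4. Let \(S^+\) and \(S^-\) be sets of mass \(C\) with the highest and lowest values of \(a\).

**Step 1: The general inequality.** Take \(\theta_w=1/(1+a(w))\), so that \(\theta_w=1-\theta_wa(w)\). Let \((x,y)\) be the choice of the firm \((\theta,\lambda)\), and put \(q=x+y\). Comparing this choice with the rule that (4) provides for \(S^+\),

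\[
\sum_w\theta_wa(w)q_w+\gamma(\mathcal M)\ \ge\ \theta\cdot x\ \ge\ \sum_{w\in S^+}\theta_wa(w)P(w)-R-\lambda.
\]

Since \(|q|\le C=P(S^+)\), it follows that

\[
\theta\cdot q=|q|-\sum_w\theta_wa(w)q_w\le\sum_{w\in S^+}\theta_wP(w)+R+\gamma(\mathcal M)+\lambda.
\]

Pair the profiles of \(S^-\) and \(S^+\) in increasing order of \(a\). The slope of \(1/(1+a)\) is at most \(-1/4\), so admitting \(S^-\) yields at least \(D/4\) more welfare than admitting \(S^+\). Thus \(R\ge D/4-R-\gamma(\mathcal M)-\lambda\). Letting \(\lambda\to0\) proves the inequality, and gives \(R\ge D/8\) when \(\gamma(\mathcal M)=0\).

**Step 2: Conventional regulations.** If \(G\) is banned, Step 1 applies. Suppose it is permitted. By (4), \(\mathcal M\) contains a rule \((x,y)\) with \(|x|\ge N^+(C)-R\), and a rule \((x',y')\) with \(u_{S^-}\le R\).

Some rule in \(\mathcal M\) has both properties. If \(|x'|\ge|x|\), take \((x',y')\). Otherwise, mix \(x'\) with the vector that admits all advantaged applicants until its mass is \(|x|\), and pair the result with \(y\). This uses no banned characteristic and has the same headcounts as \((x,y)\).

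For this rule, \(r_{S^-}\ge D-R\). Inequality (3) at \(\eta=1/2\) gives \(D-2R\le2R\log2\), and so \(R\ge D/4\). □

### Proof of Proposition 6

Let \(R=L(\mathcal M,\lambda)\) and fix \(\eta\). By piecewise linearity, it suffices to consider multiples \(m\) of the profile mass. Take \(S\) and \(S'\) as in Step 3 of the proof of Proposition 4, and \(V\) as in the proof of Proposition 1. Put \(V_0=P_0(S)+\lambda P_1(S)\).

At \(s=\lambda\), everyone in \(S\) is worth at least as much to the firm as anyone outside it, so \(V(\lambda)\le V_0\). Inequalities (5) and (6) use only this value of \(\lambda\). Integrating them from \(\lambda\) to \(s=1-(1-\lambda)\eta\) gives

\[
V(s)\le V_0+R\log(1/\eta).
\]

By (4), a harmless regulation contains the rule that admits exactly \(S'\). Hence

\[
\begin{aligned}
V(s)&\ge V_0-\big[\lambda m+(1-\lambda)N^-(m)\big]+s\big[\lambda m+(1-\lambda)N^+(m)\big]\\
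&\ge V_0+(1-\lambda)D(m)-(1-s)m\\
&=V_0+(1-\lambda)\big(D(m)-\eta m\big).
\end{aligned}
\]

Thus \(R\ge(1-\lambda)R_*\).

Finally, \(N^+(m)\ge P_0(\mathcal W)\,m\), so

\[
D(m)-\eta N^+(m)\le R_*\big(\log(1/\eta)+\log(1/P_0(\mathcal W))\big).
\]

Dividing by \(\log(1/\eta)\) and taking the supremum over \(m\le\bar m\) and \(\eta<\delta\) gives the stated comparison with \(R^*\). □
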